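# A Short Proof of Jaeger's Representation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaeger showed that, on a finite state space with at least three states, a transformation of the set of probability distributions preserves supports and mixtures exactly when it multiplies the probabilities by fixed positive weights and renormalizes. We give a short, self-contained proof of this theorem, including the second part, in which only the cardinalities of supports are preserved and a permutation of the states appears. The proof reads Cauchy's additive equation off the identity $(x+y,1,1)=(x,1,0)+(y,0,1)$. It treats all dimensions and all boundary points at once, and assumes neither continuity nor bijectivity.

**Keywords**

Probabilistic Reasoning, Mixture Preservation, Cauchy's Equation

## 1 Introduction

An argument from symmetry is only as convincing as the choice of transformations on which it rests. For inference about a distribution on $n$ states, the transformations act on the simplex

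$$\Delta^n := \Big\{(p_1,\ldots,p_n)\in\mathbb R^n \;\Big|\; p_i\ge 0,\ \sum_i p_i=1\Big\}.$$

Jaeger (2003, 2005) justifies a particular choice by a representation theorem: for $n\ge3$, the only transformations that respect supports and mixtures are the reweightings of the states. On this he bases an argument for Haldane's prior and an equivariance principle for measure selection.

Jaeger's proof adapts that of the fundamental theorem of projective geometry. Related results on maps that preserve segments have been obtained by extension to projective space (Shiffman 1995), by a multiplicative functional equation (Páles 2012), and by repeated intersection of segments (Artstein-Avidan, Florentin & Milman 2012, Kubiś, Morawiec & Zürcher 2020).

The purpose of this paper is to prove Jaeger's theorem by a direct calculation that quotes no other result. Section 2 states the theorem and explains the calculation, and section 3 compares it with the earlier arguments. The complete proof is in appendix A.

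## 2 Representation Theorem

The theorem is most easily understood in terms of odds. A reweighting multiplies the odds $p_i/p_j$ of one state against another by a constant. So one has to show two things: the new odds are a function of the old odds, and this function is linear. Each will follow from one application of mixture preservation. We use the terminology of (Jaeger 2003), applied to arbitrary maps.

**Definition 2.1** Write $\mathit{support}(\boldsymbol p):=\{i\mid p_i>0\}$. The *mixtures* of $\boldsymbol p,\boldsymbol p'\in\Delta^n$ are the points $\lambda\boldsymbol p+(1-\lambda)\boldsymbol p'$ with $0\le\lambda\le1$. A map $t:\Delta^n\to\Delta^n$

- *preserves sets of support* if $t\boldsymbol p$ and $\boldsymbol p$ always have the same support;
- *preserves cardinalities of support* if these two supports always have the same size;
- *preserves mixtures* if, for all $\boldsymbol p,\boldsymbol p'$, it sends each mixture of $\boldsymbol p$ and $\boldsymbol p'$ to some mixture of $t\boldsymbol p$ and $t\boldsymbol p'$.

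A *permutation* of $\Delta^n$ is a map that rearranges the coordinates in a fixed way.

**Definition 2.2** $T_n$ is the set of all maps

$$t_{\boldsymbol r}\boldsymbol p:=(r_1p_1,\ldots,r_np_n)/\langle\boldsymbol r,\boldsymbol p\rangle\qquad(r_1,\ldots,r_n>0),$$

where $\langle\boldsymbol r,\boldsymbol p\rangle=\sum_i r_ip_i$.

**Theorem 2.3** For $n\ge3$ and any map $t:\Delta^n\to\Delta^n$:

(i) $t$ belongs to $T_n$ iff it preserves mixtures and sets of support.

(ii) $t$ has the form $t'\circ\pi$, with $t'\in T_n$ and $\pi$ a permutation, iff it preserves mixtures and cardinalities of support.

This is theorem 2.3 of (Jaeger 2003) without the hypothesis that $t$ is bijective. Bijectivity follows, since $t_{\boldsymbol r}$ is undone by the reciprocal weights. As Jaeger notes, the theorem fails for $n=2$.

The proof in appendix A first splits a distribution into its part on two states $i,j$ and the remainder. This shows that the new odds of $i$ against $j$ are a function $f_{ij}$ of the old ones. It then takes a third state $k$ and considers, in the coordinates $i,j,k$, the decomposition

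$$(x+y,1,1)=(x,1,0)+(y,0,1). \tag{1}$$

The difficulty of the theorem is that $t$ may change the coefficients of a mixture in an unknown way. In (1), however, each summand has a coordinate to itself, and the unknown coefficients can be read off these two coordinates. The shared coordinate then shows that $f_{ij}$ is additive.

**Example 2.4** An overconfident forecaster squares his probabilities for three outcomes and renormalizes them. This map preserves supports, and it preserves mixtures of distributions with disjoint supports. It therefore passes the first step, with $f_{ij}(x)=x^2$. It is ruled out by (1) with $x=y=1$: it fixes $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, but sends their midpoint to $(\frac23,\frac16,\frac16)$, which is not a mixture of the two.

## 3 Earlier Proofs

Jaeger (2003, appendix B) lifts $t$ to a map of the nonnegative orthant, using three base points and a two-part incidence lemma. He shows that the lift is well defined, that it is additive, and that it acts on scalars through a single function, each time with a case distinction. That function is then shown to be the identity. Only this last, one-variable step has a counterpart in our proof. (Our comparison is with the 2003 report.)

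The closest argument we know is that of Páles (2012), who treats maps of arbitrary convex sets that send open segments into open segments and have non-collinear range. Our $f_{ij}$ are his ratio functions for the edges of the simplex. He proves that they are increasing, and obtains from Ceva's theorem the Pexider equation $f_{ij}(xy)=f_{ik}(x)f_{kj}(y)$. He quotes its solution to get power functions, matches exponents and constants between different segments, and finally shows that the exponent is 1. Chambers, Masatlioglu and Raymond (2023) likewise use a Pexider equation, to characterize the continuous, support-preserving maps of $\Delta^n$ ($n\ge3$) that commute with conditioning. They recover the weights from the image of the uniform distribution, as we do. Even on the simplex, this route has to classify the weighted power maps first and discard the nonlinear ones afterwards, because example 2.4 satisfies the multiplicative equation. Decomposition (1) removes both stages.

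A different route is geometric. Artstein-Avidan et al. (2012, lemma 2.18) consider an injective map that sends segments onto segments in a neighborhood of a simplex, normalized to fix the vertices and an interior point. They prove continuity and exclude a gap among the fixed points of an edge by a construction with auxiliary segments. They then pass to the interior of a triangle and use induction on the dimension. Kubiś et al. (2020, theorems 2.1 and 2.2) work with the same mixture condition as Jaeger, and in the plane they too dispense with injectivity. Their planar argument is brief, but leaves to the reader the verification that repeated intersections generate a set dense in the triangle and in its sides. Higher dimensions are treated separately. Our proof needs no normalization, no continuity lemma, no iterated geometric construction and no induction on the dimension.

These papers address more general maps or domains than we do, and we do not reprove their results. Our ingredients also have a history. Expressing addition by incidences goes back to von Staudt. The use of a sign condition to solve Cauchy's equation in this context is due to Darboux (1880). The plan of first showing that a map acts coordinatewise, and then that it is additive, is familiar from affine geometry (Artstein-Avidan & Slomka 2016, theorems 1.1 and 1.2). What we add is the observation that, under Jaeger's hypotheses, each half of this plan takes a single mixture, the second being (1).

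## 4 Conclusions

For $n\ge3$, Jaeger's theorem reduces to two decompositions of a vector and the fact that a nonnegative additive function is linear. The proof also shows how little of the hypothesis is needed in part (i): for a map that preserves sets of support, mixture preservation is only used for pairs of distributions whose supports share at most one state.

## A Proof for Section 2

**Theorem 2.3** For $n\ge3$ and any map $t:\Delta^n\to\Delta^n$:

(i) $t$ belongs to $T_n$ iff it preserves mixtures and sets of support.

(ii) $t$ has the form $t'\circ\pi$, with $t'\in T_n$ and $\pi$ a permutation, iff it preserves mixtures and cardinalities of support.

**Proof:** The map $t_{\boldsymbol r}$ clearly preserves sets of support. It preserves mixtures, because it sends $\lambda\boldsymbol p+(1-\lambda)\boldsymbol p'$ to the average of $t_{\boldsymbol r}\boldsymbol p$ and $t_{\boldsymbol r}\boldsymbol p'$ with weights proportional to $\lambda\langle\boldsymbol r,\boldsymbol p\rangle$ and $(1-\lambda)\langle\boldsymbol r,\boldsymbol p'\rangle$. Permutations preserve mixtures and cardinalities of support. This proves both left-to-right implications.

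For the converses, let $t$ preserve mixtures, and let $\boldsymbol e_1,\ldots,\boldsymbol e_n$ be the unit vectors. To avoid normalizing constants, write $t\boldsymbol v:=t(\boldsymbol v/\sum_i v_i)$ for any nonzero vector $\boldsymbol v\ge\boldsymbol 0$. After normalization, $\boldsymbol v+\boldsymbol w$ is a mixture of $\boldsymbol v$ and $\boldsymbol w$, so any two such vectors satisfy

$$t(\boldsymbol v+\boldsymbol w)=\alpha\,t\boldsymbol v+\beta\,t\boldsymbol w\quad\text{for some }\alpha,\beta\ge0. \tag{2}$$

**(i)** Let $t$ also preserve sets of support. For $i\ne j$ and $x\ge0$ define

$$f_{ij}(x):=\frac{(t(x\boldsymbol e_i+\boldsymbol e_j))_i}{(t(x\boldsymbol e_i+\boldsymbol e_j))_j}.$$

The denominator is positive, $f_{ij}\ge0$, and $f_{ij}(0)=0$.

*Step 1: the new odds depend only on the old odds.* Let $\boldsymbol v\ge\boldsymbol 0$ with $v_j>0$, and write $\boldsymbol v=(v_i\boldsymbol e_i+v_j\boldsymbol e_j)+\boldsymbol w$. Either $\boldsymbol w=\boldsymbol 0$, or (2) applies and $t\boldsymbol w$ vanishes at $i$ and $j$. In both cases $t\boldsymbol v$ and $t(v_i\boldsymbol e_i+v_j\boldsymbol e_j)$ are proportional in these two coordinates, and both are positive at $j$. Hence

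$$\frac{(t\boldsymbol v)_i}{(t\boldsymbol v)_j}=f_{ij}\Big(\frac{v_i}{v_j}\Big). \tag{3}$$

*Step 2: $f_{ij}$ is additive.* Since $n\ge3$, we can choose $k\notin\{i,j\}$. For $x,y\ge0$ put

$$\boldsymbol a:=t(x\boldsymbol e_i+\boldsymbol e_j),\qquad \boldsymbol b:=t(y\boldsymbol e_i+\boldsymbol e_k),\qquad \boldsymbol q:=t((x+y)\boldsymbol e_i+\boldsymbol e_j+\boldsymbol e_k).$$

By (2), $\boldsymbol q=\alpha\boldsymbol a+\beta\boldsymbol b$. As $b_j=a_k=0$, we have $q_j=\alpha a_j$ and $q_k=\beta b_k$, and so

$$q_i=\alpha a_i+\beta b_i=f_{ij}(x)\,q_j+f_{ik}(y)\,q_k.$$

Dividing by $q_j$ and using (3) gives

$$f_{ij}(x+y)=f_{ij}(x)+f_{ik}(y)f_{kj}(1).$$

Setting $x=0$ shows that the last term equals $f_{ij}(y)$. Thus $f_{ij}(x+y)=f_{ij}(x)+f_{ij}(y)$.

*Step 3: $f_{ij}$ is linear.* Being additive and nonnegative, $f:=f_{ij}$ is nondecreasing. For $x\ge0$ and every integer $m\ge1$, both $mf(x)=f(mx)$ and $mxf(1)$ therefore lie between $\lfloor mx\rfloor f(1)$ and $(\lfloor mx\rfloor+1)f(1)$. So $|f(x)-xf(1)|\le f(1)/m$ for all $m$, that is, $f(x)=xf(1)$.

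Now let $\boldsymbol r:=t(1,\ldots,1)$. Its coordinates are positive, and $f_{ij}(1)=r_i/r_j$ by (3). Given $\boldsymbol p\in\Delta^n$, fix $j$ with $p_j>0$. Then (3) becomes

$$\frac{(t\boldsymbol p)_i}{(t\boldsymbol p)_j}=\frac{r_ip_i}{r_jp_j}\qquad\text{for all }i\ne j.$$

Hence the distribution $t\boldsymbol p$ is proportional to $(r_1p_1,\ldots,r_np_n)$, which means $t=t_{\boldsymbol r}$.

**(ii)** Let $t$ preserve mixtures and cardinalities of support. Then $t\boldsymbol e_i=\boldsymbol e_{\sigma(i)}$ for some map $\sigma$ of $\{1,\ldots,n\}$ into itself. Applying (2) repeatedly to the nonzero terms of $\boldsymbol p=\sum_i p_i\boldsymbol e_i$ gives

$$\mathit{support}(t\boldsymbol p)\subseteq\sigma(\mathit{support}(\boldsymbol p)).$$

The left side has $|\mathit{support}(\boldsymbol p)|$ elements and the right side has at most that many, so the two are equal. Taking $\boldsymbol p$ with full support shows that $\sigma$ is onto, hence bijective. Let $\pi$ be the permutation of $\Delta^n$ with $\pi\boldsymbol e_i=\boldsymbol e_{\sigma(i)}$. Then $t\boldsymbol p$ and $\pi\boldsymbol p$ always have the same support, so $t':=t\circ\pi^{-1}$ preserves sets of support as well as mixtures. By (i), $t'\in T_n$, and $t=t'\circ\pi$. □
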